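# On the tradeoff of average error rate and average delay for variable length block codes: when is the factor two-thirds optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Message symbols arrive in bounded IID batches, at $R$ nats per channel use, and are sent over a discrete memoryless channel without feedback. The transmitter uses block codes, and may change their size and length from block to block. Working with Gallager's bound on the block error probability, Sukumaran showed that the average error rate can decay with the average delay at two-thirds of the block error exponent. He showed that codes of a single length do no better, and left open what variable lengths can achieve.

We answer this question. Suppose that the block error exponent $E$ is finite, positive and continuous at $R$. We show that the optimal decay rate is the reciprocal of the value of a deterministic scheduling problem, and that it lies in $[\frac23E(R),E(R))$. The constants $\frac23$ and $1$ are both sharp.

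For optimal codes, the factor is exactly $\frac23$ on every binary-input symmetric channel above its critical rate, and on every channel of positive dispersion near capacity. It is also $\frac23$ for Sukumaran's error cost, for which we find the minimum delay up to an additive constant.

In contrast, there are symmetric channels with positive transition probabilities on which two codeword lengths give a factor arbitrarily close to $1$, above the critical rate. With exponents defined as upper limits, the factor also tends to $1$ on every channel whose zero-error capacity $C_0$ is positive and below capacity, as $R\downarrow C_0$.

## 1 Introduction

We consider a bursty source whose symbols are queued, grouped into blocks, and sent over a noisy point-to-point link. Long codewords make errors rare but keep symbols waiting. Our interest is in the fastest exponential rate at which the average symbol error rate can fall as the permitted average delay grows.

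If all codewords have length $N$, a symbol waits about $N/2$ slots for the next codeword to begin and $N$ slots for it to end. This gives a decay rate of two-thirds of the block error exponent. In [1, Chapter 6] the factor $\frac23$ is shown to be an upper bound for a fixed length, and to be attained by an exhaustive policy with variable lengths. It is attributed there to a basic limitation of block coding. No upper bound is obtained for variable lengths, and this gap is recorded in [1, Sections 6.3.2 and 6.5].

We close the gap, and find that the answer depends on the channel.

### 1.1 Methodology

At an error rate of $e^{-L}$, the relevant time scale is $L$ slots. On this scale the arrivals are almost deterministic, and almost every block must have error probability at most about $e^{-L}$. We therefore compare a policy with a deterministic schedule in which every block is reliable.

For the lower bound on delay, we cut a sample path into windows and turn each typical window into a periodic deterministic schedule. For the upper bound, we run a periodic schedule in open loop. The deterministic problem is then bounded below by a supporting line argument, and above by explicit schedules.

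### 1.2 System model

Time is slotted, and each slot is one use of a discrete memoryless channel (DMC) $W$ with finite alphabets and capacity $C$. There is no feedback. Logarithms are natural.

In slot $n\ge1$, $A[n]$ message symbols arrive. The $A[n]$ are IID on $\{0,\dots,A_{max}\}$, with mean $\lambda>0$ and variance $\sigma^2$. The symbols are independent and uniform on an alphabet $\mathcal M$. The information rate is $R=\lambda\ln|\mathcal M|$. Let $Q[n]$ be the number of symbols waiting or in transmission at the end of slot $n$, with $Q[0]=0$.

The decision epochs are $0=N_1<N_2<\cdots$. At $N_m$ the transmitter chooses a batch size $S_m\in\{0,\dots,Q[N_m]\}$ and an integer length $T_m\ge1$. It sends $S_m$ symbols in one codeword of length $T_m$, or idles if $S_m=0$. We call either choice a *block*. The symbols are decoded from the outputs of this block, and leave at $N_{m+1}=N_m+T_m$.

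A policy $\gamma$ chooses $(S_m,T_m)$ as a randomized function of past arrival counts and past decisions. It does not use the values of the symbols. The receiver knows $(S_m,T_m)$. This is the model of [1, Section 6.1.1], with an integer valued queue.

### 1.3 Related work

The closest work is that of Sukumaran and Mukherji [2] and Sukumaran [1, Chapter 6], described above. It models block errors by Gallager's bound with fixed parameters. The thesis also reports that streaming codes attain the full random coding exponent, without the factor $\frac23$.

Musy and Telatar [3] bound the minimum average delay for Poisson arrivals, when every block must meet a common error target and the codeword length is affine in the batch size. We constrain only the average error rate, and allow a general exponent. The factor $\frac23$ can fail only outside the affine case.

Swamy and Javidi [4] study a fixed codeword length under a delay deadline. Sahai [5] studies error exponents at a fixed decoding delay for general streaming codes. Zhao and Chen [6] choose codeword lengths from the queue length to trade delay against power. Wegener and Jorswieck [7] study open loop schedules of codeword lengths for the age of information. To our knowledge, the decay rate for variable length block codes has not been determined, and no block coding policy was known to exceed the factor $\frac23$.

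### 1.4 Overview

Section 2 formulates the problem. Section 3 characterizes the optimal decay rate. Section 4 treats cases in which the factor is $\frac23$, and Section 5 those in which it approaches $1$. Table 1 lists the results. Here $E_W$ is the reliability function of $W$, and $R_{cr}$ is its critical rate.

| Model details | Decay rate | Proposition |
|---|---|---|
| Exponent $E$, finite, positive and continuous at $R$ | $1/\Delta(E,R)\in[\frac23E(R),E(R))$ | 3.5 |
| Optimal codes, binary-input symmetric channel, $R_{cr}<R<C$ | $\frac23E_W(R)$ | 4.4 |
| Optimal codes, positive dispersion, $R<C$ close to $C$ | $\frac23E_W(R)$ | 4.4 |
| Error cost of [1] | $\frac23E(R)$, with the delay found to within $O(1)$ | 4.4, 4.5 |
| A positive symmetric channel and a rate $R>R_{cr}$, depending on $\epsilon$ | at least $(1-\epsilon)E_W(R)$ | 5.2 |
| Optimal codes, $0<C_0<C$, $R\downarrow C_0$ (upper limits) | $(1+o(1))E_W(R)$ | 5.3 |

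*Table 1: Results of this paper.*

## 2 Problem formulation

### 2.1 The error cost

Let $c(s,n)$ be the expected number of wrong symbols when $s$ symbols are sent in $n$ slots, with $c(0,n)=0$. We use two kinds of error cost.

The first is $c_{opt}(s,n)$, the minimum of this expectation over all encoders and decoders.

For the second, call $E:(0,\infty)\to[0,\infty]$ an *exponent* if it is non-increasing and vanishes at large rates. Put
$$c_E(s,n)=s\exp\{-nE(s\ln|\mathcal M|/n)\}.$$
The cost analysed in [1] is $c_{E_{lin}}$, where $E_{lin}(r)=(E_0-\rho r)^+$. Here $\rho\in(0,1]$ is fixed, and $E_0$ is Gallager's function at $\rho$ for a fixed input distribution.

Let $E_0(\rho)$ denote Gallager's function maximized over input distributions. The random coding and sphere packing exponents are
$$E_r(r)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho r\},\qquad E_{sp}(r)=\sup_{\rho\ge0}\{E_0(\rho)-\rho r\}.$$
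We take $E_{sp}$ to be left-continuous at the one rate where it may jump from $+\infty$.

Let $\varepsilon_n(r)$ be the least average block error probability with $\lceil e^{nr}\rceil$ codewords of length $n$. The reliability function is $E_W(r)=\limsup_n-\frac1n\ln\varepsilon_n(r)$. We use the following classical facts [8, Chapter 5], [9]: $c_{opt}\le c_{E_r}$, $E_r\le E_W\le E_{sp}$, $E_r>0$ on $(0,C)$, and $E_r=E_{sp}$ on $(R_{cr},C)$.

Our arguments use only two properties of a cost $c$ relative to an exponent $E$.

**E1:** For every $r>0$ and finite $\alpha>E(r)$, there is $\kappa>0$ such that $c(s,n)\ge\kappa e^{-n\alpha}$ whenever $s\ln|\mathcal M|\ge rn$.

**E2:** For every $r>0$ and $\alpha<E(r)$, and all large $n$, $c(s,n)\le se^{-n\alpha}$ whenever $s\ln|\mathcal M|\le rn$.

The cost $c_E$ satisfies both with $E$. The cost $c_{opt}$ satisfies E2 with $E_r$.

The cost $c_{opt}$ also satisfies E1 with $E_W$, and hence with any larger exponent. To see this, note that deleting a worst codeword does not increase the average error probability. Thus $c_{opt}(s,n)\ge\varepsilon_n(r)$ when $s\ln|\mathcal M|\ge rn$. If $E_W(r)<\infty$, then $\varepsilon_n(r)>0$ for every $n$, because zero-error codes can be concatenated. The definition of $E_W$ now gives E1.

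### 2.2 Problem statement

The average delay $D(\gamma)$ and the average error rate $P_e(\gamma)$ are the essential suprema of
$$\limsup_{N\to\infty}\frac1{\lambda N}\sum_{n<N}Q[n]
\quad\text{and}\quad
\limsup_{N\to\infty}\frac1{\lambda N}\sum_{m:\,N_{m+1}\le N}c(S_m,T_m).$$
For the admissible stationary policies of [1], these agree with the expressions in [1, Section 6.2].

Let $P_e^*(D)=\inf\{P_e(\gamma):D(\gamma)\le D\}$. We write $\overline F$ and $\underline F$ for the upper and lower limits of $-\frac1D\ln P_e^*(D)$ as $D\to\infty$. When they agree, we write $F$.

Unless stated otherwise, we assume:

**A1:** $0<E(R)<\infty$, and $E$ is continuous at $R$.

We put $t^*=1/E(R)$.

## 3 Asymptotic analysis

### 3.1 Preliminaries

We measure time in units of $L$ slots and work in units of $\lambda L$ symbols, so that the arrival rate is one.

A *step* is a triple $(q,x,t)$ with $t>0$ and $0\le x\le q$, such that
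$$x=0\quad\text{or}\quad tE(Rx/t)\ge1. \tag{1}$$
It represents a reliable block of size $x$ and length $t$, begun at queue level $q$. Its *rate* is $Rx/t$.

A *path* is a sequence of steps $(q_k,x_k,t_k)$, $1\le k\le J$, with
$$q_{k+1}\ge q_k-x_k+t_k \tag{2}$$
for $k<J$. Its duration and holding cost are
$$\Pi=\sum_kt_k,\qquad H=\sum_kt_k\left(q_k+\frac{t_k}2\right).$$

A *cycle* is a path for which (2) also holds at $k=J$, with $q_{J+1}=q_1$. Summing (2) shows that a cycle has $\sum x_k\ge\Pi$. It is *strict* if $\sum x_k>\Pi$. Define
$$\Delta(E,R)=\inf_{\text{cycles}}H/\Pi ,$$
and let $\Delta'$ be the same infimum over strict cycles.

**Lemma 3.1.** *Every cycle has $q_k\ge t^*$ for all $k$. Moreover, $t^*<\Delta\le\Delta'\le\frac32t^*$.*

*Proof.* A step with $x_k\ge t_k$ has $t_k\ge t^*$ by (1), and so $q_{k+1}\ge t_k\ge t^*$. Every cycle contains such a step, and every other step raises the level. This proves the first claim.

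Choose $r_0<R$ with $E(r_0)<\infty$, and $r_{max}$ with $E(r_{max})=0$. The time average of the rate in a cycle is at least $R$, and all rates are below $r_{max}$. Hence steps of rate at least $r_0$ occupy a fraction at least $(R-r_0)/r_{max}$ of the time. Each has length at least $1/E(r_0)$. Therefore
$$\Delta\ge t^*+\frac{R-r_0}{2r_{max}E(r_0)}>t^*.$$

Finally, let $t>t^*$. By A1, for all small $\zeta>0$ the triple $((1+\zeta)t,(1+\zeta)t,t)$ is a step. It forms a strict cycle on its own, with $H/\Pi=(\frac32+\zeta)t$. ∎

**Lemma 3.2.** *For every $\eta>0$ there is an integer $K$ such that every path with $\Pi\ge K$ has $H\ge(\Delta'-\eta)\Pi$. In particular, $\Delta'=\Delta$.*

The proof is given in Appendix A.

### 3.2 Asymptotic lower bound on the delay

**Lemma 3.3.** *If $c$ satisfies E1, then $\overline F\le1/\Delta(E,R)$.*

*Proof.* Fix $\eta\in(0,1)$ with $5\eta<\Delta$, and take $K$ from Lemma 3.2. Let $L$ be a large integer, and let $\gamma$ be any policy with $P_e(\gamma)\le e^{-(1+3\eta)L}$. How large $L$ must be will not depend on $\gamma$.

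Divide time into windows $[w,w+KL]$, where $w$ is a multiple of $KL$. For $n$ in a window, put $a(n)=\frac1{\lambda L}\sum_{j=w+1}^nA[j]$. Call the window *good* if:

1. $|a(n)-(n-w)/L|\le\eta$ throughout the window;
2. every block contained in the window has error cost at most $e^{-(1+2\eta)L}$.

By Kolmogorov's inequality and the strong law, the windows that violate the first condition have density at most $\sigma^2K/(\eta^2\lambda^2L)$ almost surely. Those that violate the second have upper density at most $\lambda KLe^{-\eta L}$. For large $L$, the good windows therefore have lower density at least $1-\eta$.

We now build a path from a good window. Cut the window at the decision epochs into pieces $[n_k,n_{k+1}]$, $1\le k\le J$, and put $t_k=(n_{k+1}-n_k)/L$. For $1<k<J$, the piece is a whole block, and we let $\lambda Ly_k$ be its batch size. Put $y_1=y_J=0$.

Let $\xi=\eta/K$, and fix a multiple $z_{max}$ of $\xi$ with $E(Rz_{max})=0$. Let $z_k$ be the largest multiple of $\xi$ not exceeding $\min(y_k/t_k,z_{max})$. Put $x_k=z_kt_k$.

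Suppose that $z_k>0$ and $t_kE(Rz_k)<1$. Apply E1 with $r=Rz_k$ and $\alpha=E(Rz_k)+\eta/K$. Since $t_k\le K$, the block has error cost at least $\kappa e^{-(1+\eta)L}$. There are finitely many possible $z_k$, so one $\kappa$ serves for all of them. For large $L$ this contradicts the second condition. Hence $(x_k,t_k)$ satisfies (1). In particular $z_k<z_{max}$, and so
$$0\le y_k-x_k\le\xi t_k,\qquad\sum_k(y_k-x_k)\le\eta. \tag{3}$$

Let $\lambda Lu$ be the number of symbols present at time $w$ that are not in the block occupying the first piece. For $n_k\le n<n_{k+1}$,
$$\frac{Q[n]}{\lambda L}\ge u+a(n)-\sum_{j<k}y_j, \tag{4}$$
with equality if $k\ge2$. Define
$$q_k=u+\eta+\sum_{j<k}(t_j-x_j).$$
Then (2) holds with equality. For $k\ge2$ we have $q_k\ge Q[n_k]/(\lambda L)\ge y_k\ge x_k$, and $x_1=0$. So $(q_k,x_k,t_k)$ is a path of duration $K$.

By (3) and (4), $Q[n]/(\lambda L)\ge q_k+(n-n_k)/L-3\eta$. The average of $Q[n]/(\lambda L)$ over the window is thus at least
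$$\frac HK-\frac1{2L}-3\eta\ge\Delta-5\eta .$$
It follows that $D(\gamma)\ge(1-\eta)(\Delta-5\eta)L$. Therefore
$$\overline F\le\frac{1+3\eta}{(1-\eta)(\Delta-5\eta)},$$
and we let $\eta\downarrow0$. ∎

### 3.3 Asymptotic characterization of the tradeoff

Given a strict cycle and a real $L>0$, define a periodic policy $\gamma_L$. It runs through the phases $k=1,\dots,J$ repeatedly. In phase $k$ it uses the length $\lceil Lt_k\rceil$ and the batch size $\min(Q,s_k)$, where $Q$ is the current queue length and $s_k=\lfloor\lambda Lx_k\rfloor$.

**Lemma 3.4.** *For any exponent $E$, with or without A1, and any strict cycle,*
$$\limsup_{L\to\infty}D(\gamma_L)/L\le H/\Pi .$$
*If $c$ satisfies E2, then $\underline F\ge\Pi/H$.*

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)\Pi<\sum x_k$, and put
$$Z[n]=\max_{0\le j\le n}\sum_{i=j+1}^n\big(A[i]-(1+\epsilon)\lambda\big).$$
This is a Lindley process whose increments have mean $-\epsilon\lambda$ and variance $\sigma^2$. By Kingman's bound [10], its stationary mean is at most $\sigma^2/(2\epsilon\lambda)$. The same bound holds almost surely for its time average.

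Let time $n$ lie in a block of phase $k$, other than the very first block, and let this block begin at $N$. Go back to the last earlier block that took the whole queue. There is one, since $Q[0]=0$. Let it begin at $N'$, in phase $j$.

Each block in between took its full quota $s_l$. Writing $\sum'$ for a sum over these blocks,
$$Q[n]\le Z[n]+(1+\epsilon)\lambda(n-N)+\Big[(1+\epsilon)\lambda(N-N')-{\sum}'s_l\Big].$$
For large $L$, a whole period makes a negative contribution to the bracket. Delete whole periods until fewer than $J$ blocks remain in $\sum'$. The bracket is then at most
$$\lambda L\Big(t_j+{\sum}'(t_l-x_l)+\epsilon\Pi\Big)+O(1)\le\lambda L(q_k+\epsilon\Pi)+O(1),$$
by (2) and $q_j\ge x_j$. Averaging over $n$ gives
$$D(\gamma_L)\le L\Big(\frac H\Pi+2\epsilon\Pi\Big)+\frac{\sigma^2}{2\epsilon\lambda^2}+O(1).$$
The first claim follows, since $\epsilon$ can be arbitrarily small.

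A block of phase $k$ has rate at most $Rx_k/t_k$. Fix $\eta\in(0,1)$. By (1) and E2, for large $L$ every block has error cost at most $S_me^{-(1-\eta)L}$. Hence $P_e(\gamma_L)\le e^{-(1-\eta)L}$, which gives the second claim. ∎

Lemmas 3.1–3.4 together give the following result.

**Proposition 3.5.** *Let $c$ satisfy E1 and E2 with an exponent $E$ for which A1 holds. Then $F$ exists, and*
$$F=\frac1{\Delta(E,R)},\qquad\frac23E(R)\le F<E(R).$$

In particular, $F$ depends on the arrival distribution only through $R$.

**Remark 3.6.** If $\Pr\{A[1]=0\}>0$, then stationary policies, which see only the queue length, attain the same decay rate. This follows from the usual occupation measure argument [11].

Split the idle phases of $\gamma_L$ into single slots. The pair (phase, queue length) at decision epochs is a Markov chain. For large $L$ it can return to its initial state from every state, through a run of slots without arrivals. It is positive recurrent because $D(\gamma_L)<\infty$. Let $\pi(k,q)$ be its stationary law.

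Consider the policy that, at queue length $q$, draws $k$ from $\pi(\cdot\mid q)$ and acts as in phase $k$. Its chain is irreducible on the support of the marginal $\pi(q)$, and has this marginal as its invariant law. The stationary law of $(Q,S,T)$ is unchanged. So are $D$ and $P_e$.

## 4 Cases in which the factor is two-thirds

### 4.1 A condition on the exponent

Where $E$ is finite, positive and differentiable, let
$$\beta(r)=-\frac r{E(r)}\frac{dE}{dr}(r).$$
The next lemma shows that variable lengths can help only if this logarithmic slope is much larger somewhere below $R$ than somewhere above it.

**Lemma 4.1.** *Suppose that there is $b\ge0$ such that*
$$E(Rz)\le E(R)z^{-b}\ \text{ for } z\ge1,\qquad
E(Rz)\le E(R)z^{-(2+3b)}\ \text{ for } 1-\tfrac1{2+3b}<z<1 .$$
*Then $\Delta(E,R)=\frac32t^*$.*

*Proof.* Scale $q$, $x$ and $t$ so that $t^*=1$, and put $\nu=1+\frac32b$. We claim that every step of a cycle satisfies
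$$q+\frac t2\ge\frac32+\nu(z-1),\qquad z=x/t. \tag{5}$$
Recall from Lemma 3.1 that $q\ge1$. There are three cases.

- If $z\le1-\frac1{2\nu}$, which includes idle steps, the right side of (5) is at most $1$.
- If $1-\frac1{2\nu}<z<1$, then (1) and Bernoulli's inequality give $t\ge z^{2\nu}\ge1+2\nu(z-1)$.
- If $z\ge1$, then $t\ge z^b$ and $q\ge x\ge z^{1+b}$. The function $z^{1+b}+\frac12z^b$ is convex on $[1,\infty)$, and the right side of (5) is its tangent at $1$.

So (5) holds. Multiply it by $t$ and sum over the cycle. Since $\sum(x_k-t_k)\ge0$, we obtain $H\ge\frac32\Pi$. Lemma 3.1 gives the reverse inequality for $\Delta$. ∎

The constant $2+3b$ cannot be increased.

**Lemma 4.2.** *Suppose that $E$ has finite one-sided derivatives at $R$. Let $\beta_-$ and $\beta_+$ be the corresponding left and right values of $\beta(R)$. If $\beta_->2+3\beta_+$, then $\Delta(E,R)<\frac32t^*$.*

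*Proof.* Scale so that $t^*=1$. Choose $b_+>\beta_+$ and $b_-<\beta_-$ with $b_->2+3b_+$. Put $a=b_+/(1+b_+)$, fix $m\ge1$, and let $y=\epsilon(1-a^m)$. Consider the triples
$$(1+\epsilon a^j,\ 1+\epsilon a^j,\ 1+\epsilon a^{j+1}),\qquad j=0,\dots,m-1,$$
followed by
$$(1+\epsilon a^m,\ 1-(1+b_-)y,\ 1-b_-y).$$
The values of $tE(Rx/t)$ are, respectively,
$$1+\epsilon a^j(1-a)(b_+-\beta_+)+o(\epsilon)\quad\text{and}\quad1+(\beta_--b_-)y+o(\epsilon).$$
For small $\epsilon>0$ the triples are therefore steps. They form a cycle, with equality in (2). Moreover,
$$H-\tfrac32\Pi=\epsilon\Big[\tfrac12(1-a^m)(2+3b_+-b_-)+a^m\Big]+O(\epsilon^2).$$
This is negative if we take $m$ large and then $\epsilon$ small. ∎

### 4.2 Asymptotic behaviour of the tradeoff curve

A channel is *binary-input symmetric* if it has two inputs and an involution of its outputs exchanges $W(\cdot|0)$ and $W(\cdot|1)$. The binary symmetric and binary erasure channels are examples.

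**Lemma 4.3.** *Let $W$ be binary-input symmetric with $0<C<\ln2$, and let $E$ be $E_r$ or $E_{sp}$. Then $E$ is finite, positive and continuously differentiable on $(0,C)$, and*
$$1+\beta(r)\le3\big(1+\beta(\tilde r)\big)\qquad\text{for }0<r<\tilde r<C .$$

The proof is given in Appendix B.

The *dispersion* $V$ of $W$ is the least variance of the information density over capacity achieving inputs. If $V>0$, then $R_{cr}<C$, and both $E_r(C-\delta)$ and $E_{sp}(C-\delta)$ equal $(1+o(1))\delta^2/(2V)$ as $\delta\downarrow0$. See Altuğ and Wagner [12, equation (24) and Proposition 3.1].

**Proposition 4.4.** *For the cost $c_E$, we have $F=\frac23E(R)$ in each of the following cases.*

*(a) $E=E_{lin}$ and $0<R<E_0/\rho$.*

*(b) $W$ is binary-input symmetric, $0<R<C<\ln2$, and $E$ is $E_r$ or $E_{sp}$.*

*(c) $W$ is any DMC with $V>0$, $R<C$ is close enough to $C$, and $E$ is $E_r$ or $E_{sp}$.*

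*For the channels and rates in (b) and (c), the cost $c_{opt}$ satisfies*
$$\tfrac23E_r(R)\le\underline F\le\overline F\le\tfrac23E_{sp}(R).$$
*If also $R>R_{cr}$, then $F=\frac23E_W(R)$.*

*Proof.* In each case we bound $\beta$. Integrating $d\ln E/d\ln r=-\beta$ then gives the hypothesis of Lemma 4.1, and Proposition 3.5 applies.

In (a), $\beta(r)=\rho r/(E_0-\rho r)$ is increasing, and we take $b=\beta(R)$.

In (b), take $b=\inf_{R<r<C}\beta(r)$. Lemma 4.3 gives $\beta\le2+3b$ on $(0,R)$.

In (c), $E$ is convex. The quadratic asymptotics therefore imply that its one-sided derivatives at $C-\delta$ are $-(1+o(1))\delta/V$. So there is $\delta_0>0$ with
$$\frac{3C}{2\delta}\le\beta(C-\delta)\le\frac{3C}\delta\qquad\text{for almost all }\delta\in(0,\delta_0).$$
Let $R=C-\delta$ with $\delta<\delta_0/2$, and take $b=3C/(2\delta)$. Then $\beta\ge b$ on $(R,C)$. The second condition of Lemma 4.1 involves only rates above $R-C/(3b)>C-\delta_0$. At those rates below $R$, $\beta\le3C/\delta\le2+3b$.

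For $c_{opt}$, apply Lemma 3.3 with $E_{sp}$, and Lemmas 3.1 and 3.4 with $E_r$. ∎

### 4.3 A non-asymptotic lower bound

Case (a) settles the question in the form in which [1] leaves it. For that cost we can say more.

**Proposition 4.5.** *Let $c=c_{E_{lin}}$, with $E_0>\rho R$. Every policy with $P_e(\gamma)\le p\le e^{-2}$ has*
$$D(\gamma)\ge\frac{3\ln(1/p)}{2(E_0-\rho R+\rho Rp)}-\frac{\lambda^2+\sigma^2}{2\lambda^2}.$$

The proof is given in Appendix C.

The exhaustive policy sends the whole queue, using the shortest codeword whose error bound is at most $p$. The estimate for it in [1, Section 6.3.2] gives an average delay of at most $\frac{3\ln(1/p)}{2(E_0-\rho R)}+O(1)$ as $p\downarrow0$. The minimum average delay at error rate $p$ is therefore
$$\frac{3\ln(1/p)}{2(E_0-\rho R)}+O(1),$$
and the exhaustive policy is optimal among all policies up to an additive constant.

## 5 Cases in which the factor approaches one

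### 5.1 A schedule with two codeword lengths

The holding cost of a step has two parts. The level $q$ is at least $t^*$, by Lemma 3.1. The term $t/2$ is small during a short block. We therefore spend most of the time on short blocks whose rate is slightly below $R$. The backlog grows slowly, and an occasional long block of rate above $R$ brings it back down.

**Lemma 5.1.** *Let $E$ be any exponent. Let $0<r_1<R<r_2$ and $0<t_1\le t_2$, with $t_iE(r_i)\ge1$ for $i=1,2$. There is a strict cycle, made of one step of length $t_2$ and rate $r_2$ and some steps of length $t_1$ and rate $r_1$, for which*
$$\frac H\Pi\le\left[\frac{r_2}R+\frac{R-r_1}{2(r_2-r_1)}\right]t_2+\frac{t_1}2. \tag{6}$$

*Proof.* Put $x_i=r_it_i/R$, $\Pi_1=t_2(r_2-R)/(R-r_1)$ and $m=\lceil\Pi_1/t_1\rceil-1$. Begin with the step $(x_2,x_2,t_2)$. Follow it by the steps
$$(t_2+l(t_1-x_1),\ x_1,\ t_1),\qquad l=0,\dots,m-1.$$
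These are steps because $x_1<t_1\le t_2$. Since $mt_1<\Pi_1$, the final level $t_2+m(t_1-x_1)$ is less than $x_2$. So the cycle is strict, and all its levels are at most $x_2$.

Also $\Pi\ge t_2-t_1+\Pi_1$. The time average of the step length is thus
$$t_1+\frac{t_2(t_2-t_1)}\Pi\le t_1+\frac{t_2^2}{t_2+\Pi_1}=t_1+t_2\,\frac{R-r_1}{r_2-r_1}.$$
Adding half of this to $x_2$ gives (6). ∎

### 5.2 Asymptotic behaviour of the tradeoff curve

**Proposition 5.2.** *For every $\epsilon>0$ there are a symmetric DMC with all transition probabilities positive, and a rate $R\in(R_{cr},C)$, such that*
$$\underline F\ge(1-\epsilon)E_W(R)$$
*for both $c_{E_r}$ and $c_{opt}$. Random block codes of two lengths achieve this.*

*Proof.* Let the input of $W_k$ be a pair of $k$-bit words. The first word is always received correctly. The second is erased with probability $\frac12$, and is otherwise received correctly. Put $h=k\ln2$. The channel is symmetric, so the uniform input is optimal, and
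$$E_0(\rho)=\rho h+\ln2-\ln(1+e^{-\rho h}).$$
It follows that $C=\frac32h$ and $R_{cr}=h\big(1+\frac1{1+2^k}\big)$. With $h_b$ the binary entropy function,
$$E_r(h(1+u))=\ln2-h_b(u)\qquad\text{for }\frac1{1+2^k}\le u\le\frac12. \tag{7}$$

Let $u=h^{-1/2}$, and take
$$r_1=h(1-u),\qquad R=h(1+u),\qquad r_2=h(1+\sqrt u).$$
For large $k$ we have $R_{cr}<R<r_2<C$. As $k\to\infty$, (7) shows that $E_r(R)$ and $E_r(r_2)$ tend to $\ln2$. Furthermore,
$$E_r(r_1)\ge E_0(1)-r_1\ge\sqrt h\to\infty,\qquad\frac{r_2}R\to1,\qquad\frac{R-r_1}{r_2-r_1}=\frac{2u}{u+\sqrt u}\to0 .$$
With $t_i=1/E_r(r_i)$, the product of $E_r(R)$ and the right side of (6) therefore tends to $1$. Fix a large $k$ for which this product is less than $1+\epsilon$, and $t_1<t_2$.

Now replace the output, with probability $\delta$, by a uniformly random output letter. The new channel is symmetric and positive. The function $E_0(\rho)$ and its derivative converge uniformly on $[0,1]$ as $\delta\downarrow0$, so $E_r$, $R_{cr}$ and $C$ converge. All the strict inequalities above persist for small $\delta$.

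Lemmas 5.1 and 3.4 now give $\underline F\ge E_r(R)/(1+\epsilon)$. Finally, $E_r(R)=E_W(R)$ because $R>R_{cr}$. ∎

The gain comes from varying the length. Suppose that all blocks, including idle ones, have length $N$. Then $D\ge(3N-1)/2$, as in [1]. For any $r<R$, blocks of rate at most $r$ carry a fraction at most $r/R$ of the symbols. So a policy of finite delay has $P_e\ge(1-r/R)e^{-NE_r(r)}$ for the cost $c_{E_r}$. A single length thus gives a decay rate of at most $\frac23E_r(R)$ on these channels too.

The same gain occurs on every channel with $0<C_0<C$, where $C_0$ is the zero-error capacity. A small example is a binary symmetric channel, with crossover probability in $(0,\frac12)$, together with a third input letter that is received without noise.

**Proposition 5.3.** *Let $W$ be a DMC with $0<C_0<C$, and let $c=c_{opt}$. Then $\overline F/E_W(R)\to1$ as $R\downarrow C_0$, for any choice of arrival distribution at each rate $R$.*

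*Proof.* Let $E^*=\lim_{r\downarrow C_0}E_W(r)$. It is positive because $C_0<C$.

It is also finite. In a code of length $n$ with a deterministic decoder, the codewords that are never decoded wrongly form a zero-error code. There are at most $e^{nC_0}$ of them. Every other codeword has error probability at least $w_{min}^n$, where $w_{min}$ is the least positive entry of $W$. Hence $E_W(r)\le\ln(1/w_{min})$ for $r>C_0$.

For the upper bound, let $\hat E$ equal $\infty$ on $(0,C_0]$, $E^*$ on $(C_0,C]$, and $0$ beyond $C$. Then $\hat E\ge E_W$, so $c_{opt}$ satisfies E1 with $\hat E$. Assumption A1 holds for $\hat E$ when $C_0<R<C$. Lemmas 3.3 and 3.1 give $\overline F\le E^*$.

For the lower bound, let $R$ be close to $C_0$. Apply Lemma 5.1 to $E_W$, with
$$r_1<C_0,\qquad r_2=C_0+\sqrt{R-C_0},\qquad t_2=1/E_W(r_2),$$
and any $t_1\in(0,t_2]$. Run $\gamma_L$ with $L=n/t_2$, where $n$ ranges over lengths that attain the upper limit defining $E_W(r_2)$.

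For large $L$, the blocks of rate $r_1$ can use zero-error codes. The other blocks have error cost at most $S_m\varepsilon_n(r_2)=S_me^{-(1+o(1))L}$. The delay bound of Lemma 3.4 gives $\overline F\ge\Pi/H$. Letting $t_1\downarrow0$ and $r_1\uparrow C_0$ in (6), we obtain
$$\overline F\ge\frac{E_W(r_2)}{r_2/R+\frac12\sqrt{R-C_0}}.$$
Both this bound and $E_W(R)$ tend to $E^*$ as $R\downarrow C_0$. ∎

If such a channel has $V>0$, then both extremes occur on it. The factor tends to $1$ as $R\downarrow C_0$, and it equals $\frac23$ near $C$.

### 5.3 A numerical example

The channel $W_8$ carries two bytes per use and erases the second half of the time. Let $h=8\ln2$ and $R=1.004h$. This rate exceeds $R_{cr}=\frac{258}{257}h$, and (7) gives $E_W(R)\approx0.6671$.

Take $r_2=1.016h$, so that $E_r(r_2)\approx0.6111$. Take $r_1=h$, a rate at which the first byte gives zero-error codes of every length. As $t_1\downarrow0$, Lemmas 5.1 and 3.4 give, for $c_{opt}$,
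$$\underline F\ge\frac{E_r(r_2)}{1.016/1.004+1/8}>0.80\,E_W(R).$$

## 6 Conclusions

The optimal decay rate of variable length block coding is determined by a deterministic scheduling problem, and periodic schedules approach it. The factor $\frac23$ of [1] cannot be improved for the error cost used there. It also cannot be improved by any block codes on binary-input symmetric channels above the critical rate, or near capacity when the dispersion is positive. For general channels, however, no factor smaller than $1$ is an upper bound.

We do not have a closed form for $\Delta(E,R)$ in general. We also do not know whether the factor is $\frac23$ above the critical rate for every asymmetric channel with two inputs.

## Appendices

### A Proof of Lemma 3.2

Fix $0<\delta<\min(1,t^*)$ and put $\hat t=t^*+\delta$. By A1 there is $\zeta\in(0,1)$ with
$$\hat t\,E((1+\zeta)R)\ge1,\qquad(t^*-\delta)E((1-\zeta)R)<1 .$$

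Consider a path of large duration $\Pi$. We may assume that $H<\Delta'\Pi$. Then every step has length at most $\ell=\sqrt{2\Delta'\Pi}$. With $B=\Delta'/\delta$, the steps with $q_k>B$ have total duration at most $\delta\Pi$.

If $q_{k+1}<t^*-\delta$, then $t_k<t^*-\delta$ by (2). Hence $x_k<(1-\zeta)t_k$ by (1), and $q_{k+1}\ge q_k+\zeta t_k$.

Let $i$ be the first index with $q_i\ge t^*-\delta$, and let $j$ be the last index with $q_j\le B$. The steps before $i$ last at most $t^*/\zeta+\ell$. The steps from $j$ onwards last at most $\delta\Pi+\ell$. For large $\Pi$, these bounds show that $i$ and $j$ exist and that $i<j$.

Keep the steps $i,\dots,j-1$, and raise their levels by $2\delta$. Let $m$ be the least positive integer with $(1+m\zeta)\hat t>B+2\delta$. Append the steps
$$\big((1+l\zeta)\hat t,\ (1+\zeta)\hat t,\ \hat t\big),\qquad l=m,m-1,\dots,1 .$$
Inequality (2) is strict at the junction. The appended steps end at the level $\hat t\le q_i+2\delta$. We have therefore built a strict cycle.

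The holding cost $H_\delta$ of the appended steps does not depend on the path. By the definition of $\Delta'$,
$$H+2\delta\Pi+H_\delta\ge\Delta'\big((1-\delta)\Pi-t^*/\zeta-2\ell\big).$$
Choose $\delta$ with $(2+\Delta')\delta<\eta$. The first claim then holds for all large $\Pi$.

A cycle repeated many times is a long path with the same $H/\Pi$. Hence $\Delta\ge\Delta'$. ∎

### B Proof of Lemma 4.3

*A tilted law.* The uniform input is optimal for every $\rho\ge0$, by convexity and symmetry. Put $\omega=1/(1+\rho)$ and $g(y)=\frac12\sum_xW(y|x)^\omega$, so that $E_0(\rho)=-\ln\sum_yg(y)^{1+\rho}$. Let $(X,Y)$ have the law
$$P_\rho(x,y)=\tfrac12e^{E_0(\rho)}W(y|x)^\omega g(y)^\rho .$$
Define
$$I=\ln\big(2P_\rho(X|Y)\big)=\ln\frac{W(Y|X)^\omega}{g(Y)}\le\ln2,$$
and let $\bar I(y)=\mathbb E[I\mid Y=y]$, $v=\operatorname{var}I$ and $r(\rho)=dE_0/d\rho$. Differentiation gives
$$\frac d{d\rho}\ln g(y)^{1+\rho}=-\bar I(y),\qquad\frac d{d\rho}\bar I(y)=-\omega\operatorname{var}(I\mid Y=y).$$
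Consequently,
$$e^{E_0(\rho)}=\mathbb Ee^{\rho I},\qquad r=\mathbb EI,\qquad
-\frac{dr}{d\rho}=\operatorname{var}\bar I(Y)+\omega\,\mathbb E\operatorname{var}(I\mid Y)\ge\frac v{1+\rho}. \tag{8}$$

*A variance bound.* We claim that
$$v\ge r(\ln2-r). \tag{9}$$
This is the known fact that the erasure channel has the least dispersion for its capacity [13]. We include a proof.

If the posterior at $y$ is $(p,1-p)$ with $p\le\frac12$, then
$$\mathbb E[I(I-\ln2)\mid Y=y]=p\ln\frac1p\,\ln\frac1{2p}-(1-p)\ln\frac1{1-p}\,\ln\big(2(1-p)\big).$$
This is non-negative, because $p\ln\frac1p\ge(1-p)\ln\frac1{1-p}$ and $\frac1{2p}\ge2(1-p)\ge1$. So $\mathbb EI^2\ge r\ln2$, which is (9).

*Parametrization.* Since $0<C<\ln2$, some output has a non-uniform posterior, and some output can be produced by both inputs. Hence $0<r(\rho)<\ln2$, and $E_0$ is bounded. By (8) and (9), $r(\rho)$ decreases from $C$ to $0$ with a strictly negative derivative. Thus $E_{sp}(r(\rho))=E_0(\rho)-\rho r(\rho)$, with slope $-\rho$.

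For $E=E_{sp}$ we therefore have $1+\beta(r(\rho))=1/\theta(\rho)$, where
$$\theta(\rho)=1-\frac{\rho r(\rho)}{E_0(\rho)}\in(0,1).$$
We must show that $\theta(\rho_2)\ge\theta(\rho_1)/3$ for $\rho_2>\rho_1>0$. Differentiating,
$$\rho\frac{d\theta}{d\rho}=(1-\theta)(\chi-\theta),\qquad\text{where }\chi=-\frac\rho r\frac{dr}{d\rho}. \tag{10}$$

*The range $\rho\le1$.* Here $\rho(I-r)\le1$, and $e^u\le1+u+u^2$ for $u\le1$. By (8),
$$E_0-\rho r=\ln\mathbb Ee^{\rho(I-r)}\le\rho^2v\le-(1+\rho)\rho^2\frac{dr}{d\rho}.$$
Substituting in (10),
$$\frac\rho\theta\frac{d\theta}{d\rho}=\frac{-\rho^2\,dr/d\rho}{E_0-\rho r}-(1-\theta)\ge\frac1{1+\rho}-1 .$$
So $(1+\rho)\theta(\rho)$ is non-decreasing on $(0,1]$. Hence $\theta(\rho_2)\ge\theta(\rho_1)/2$ whenever $\rho_1\le\rho_2\le1$.

*The range $\rho\ge\rho_0=\max(1,\rho_1)$.* Since $E_0(\rho_1)\le\rho_1\ln2$, we have $\theta(\rho_1)\le1-r(\rho_1)/\ln2$. By (8) and (9),
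$$\chi(\rho)\ge\frac\rho{1+\rho}\big(\ln2-r(\rho)\big)\ge\frac12\big(\ln2-r(\rho_1)\big)\ge\frac{\ln2}2\,\theta(\rho_1)>\frac{\theta(\rho_1)}3 .$$
We know that $\theta(\rho_0)\ge\theta(\rho_1)/2$. By (10), $\theta$ has a positive derivative at any $\rho\ge\rho_0$ where it equals $\theta(\rho_1)/3$. It therefore never falls to that value. This proves the lemma for $E_{sp}$.

The exponent $E_r$ agrees with $E_{sp}$ on $[R_{cr},C)$. Below $R_{cr}$ it has $\beta(r)=r/(E_0(1)-r)$, which increases to $\beta(R_{cr})$. The inequality thus holds for $E_r$ as well. ∎

### C Proof of Proposition 4.5

Assume that $D(\gamma)<\infty$. All statements below hold almost surely. The queue rises by at most $A_{max}$ per slot, and $\sum_{n\le N}Q[n]=O(N)$. Hence $Q[N]=O(\sqrt N)$.

Let $N\to\infty$ along decision epochs, and let sums over $m$ run over the blocks completed by time $N$. Then $\sum S_m=\lambda N+o(N)$.

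*The delay.* For $N_m\le n<N_{m+1}$, let $U[n]=Q[n]-S_m$ be the number of symbols still waiting. Then $U[n]+A[n+1]$ equals $U[n+1]$ plus the size of the batch begun at time $n+1$, if there is one. Squaring and summing,
$$\sum S_m^2\le\sum_{n<N}\big(2U[n]A[n+1]+A[n+1]^2\big).$$

We have $U[n]=O(\sqrt n)$ and $\sum_{n<N}U[n]=O(N)$, so $\sum_nU[n]^2/n^2<\infty$. The strong law for martingales gives $\sum_{n<N}U[n](A[n+1]-\lambda)=o(N)$. Therefore
$$\sum S_m^2\le2\lambda\sum_{n<N}U[n]+(\lambda^2+\sigma^2)N+o(N).$$

Put $X_m=S_m/\lambda$, and write $\langle\cdot\rangle$ for the average over non-empty blocks with weights proportional to $S_m$. Since $\sum_{n<N}Q[n]=\sum_{n<N}U[n]+\sum S_mT_m$, we obtain
$$D(\gamma)\ge\limsup_N\Big\langle T+\frac X2\Big\rangle-\frac{\lambda^2+\sigma^2}{2\lambda^2}. \tag{11}$$

*The constraints.* Let $Y=(E_0T-\rho RX)^+$, $\Lambda=\ln(1/p)$ and $E_p=E_0-\rho R+\rho Rp$. The error cost of a block is $Se^{-Y}$. From here on we omit terms that vanish as $N\to\infty$.

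We have $\langle T/X\rangle\le1$ and $\langle e^{-Y}\rangle\le p$. In particular $\langle\mathbb I_{Y>0}\rangle\ge1-p$, and so
$$\langle Y/X\rangle=\big\langle(E_0T/X-\rho R)\,\mathbb I_{Y>0}\big\rangle\le E_p .$$

For $\Lambda\ge2$, the function $e^{-z^2}$ lies above its tangent at $\sqrt\Lambda$ on all of $[0,\infty)$. On $[1/\sqrt2,\infty)$ this follows from convexity. On $[0,1/\sqrt2]$ the function is concave, and the inequality holds at both ends, since $(1+2\Lambda)e^{-\Lambda}\le1$.

Taking $z=\sqrt Y$ and averaging gives $\langle\sqrt Y\rangle\ge\sqrt\Lambda$. Two applications of the Cauchy–Schwarz inequality then give
$$\langle Y\rangle\ge\Lambda,\qquad\langle X\,\mathbb I_{Y>0}\rangle\ge\frac{\langle\sqrt Y\rangle^2}{\langle Y/X\rangle}\ge\frac\Lambda{E_p}.$$

When $Y>0$ we have $T=(\rho RX+Y)/E_0$. Thus
$$\Big\langle T+\frac X2\Big\rangle\ge\Big(\frac12+\frac{\rho R}{E_0}\Big)\frac\Lambda{E_p}+\frac\Lambda{E_0}\ge\frac{3\Lambda}{2E_p},$$
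because $\rho R+E_p\ge E_0$. Substituting in (11) completes the proof. ∎
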